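# How Many Steps of Replica Symmetry Breaking Does Compressed Sensing Need? Exact Performance of MAP Estimators at Sublinear Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-convex estimators in compressed sensing are often analyzed with the one-step replica symmetry breaking (1RSB) ansatz, which has been conjectured to suffice for maximum a posteriori (MAP) estimation. We decide this question for signals of sparsity $k=o(N)$ observed through $M\asymp k\log(N/k)$ noisy measurements. The measurement matrix is right-orthogonally invariant with bounded condition number, and the penalty belongs to a class containing all concave sparsity penalties. We prove that the minimum energy converges to the minimum of an explicit function of one variable. When this scalar problem has a unique solution, we also obtain the limiting mean square error. We then show that the $K$-step ansatz is exact for all signals, noises and spectra if and only if a threshold function attached to the penalty has at most $K$ nonzero slopes. In this regime, 1RSB is therefore exact for the zero norm, SCAD and MCP. For the $\ell_p$ penalty with $0<p<1$, no finite number of steps is exact once the estimator overfits. Finally, for i.i.d. amplitudes and white Gaussian noise, and away from phase transitions, a suitably tuned and whitened zero-norm estimator attains the minimum mean square error.

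## 1 Introduction

*What error does the zero-norm estimator really make? Is one step of replica symmetry breaking enough to compute it?* These questions underlie the work of Tesfamicael, Godana and Barzideh [1]. They concern the recovery of a $k$-sparse vector $x^0\in\mathbb R^N$ from $M\ll N$ measurements

$$y=Ax^0+w \tag{1.1}$$

by penalized least squares. Following the analysis of vector precoding in [2], the authors of [1] derive replica symmetric (RS) and 1RSB expressions for the minimum energy. They expect RS to suffice for the LASSO and to fall below 1RSB for the zero norm. They adopt the conjecture that 1RSB is enough for MAP estimators, and they regard the zero norm as the best penalty.

The RS analysis of MAP estimation is due to Rangan, Fletcher and Goyal [3], and its instability for the zero norm was observed in [4, 5]. Bereyhi, Müller and Schulz-Baldes [6] derived the ansatz with any number of steps. Further replica studies of the $\ell_0$ and $\ell_p$ penalties are [7, 8]. For non-convex global minimizers, these predictions are heuristic.

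On the rigorous side, the LASSO risk is known at fixed ratios $k/N$ and $M/N$ [9]. Global minimizers with concave penalties have error bounds of the right order [10]; see also [11] on non-convex M-estimators. Variational formulas of Parisi type were recently proved for perceptrons and for orthogonally invariant Ising models [12, 13]. The number of steps that such a formula requires is a separate problem, studied for Gaussian spin glasses in [14, 15].

The closest results at sublinear sparsity concern Gaussian matrices. Gamarnik and Zadik [16] analyzed least squares over binary vectors. The minimum mean square error (MMSE) was found in [17, 18] for finitely many amplitudes and restricted ranges of $k$.

In this paper $k\to\infty$, $k=o(N)$ and $M\asymp k\log(N/k)$. Under the assumptions of Section 2 we determine the energy of the global minimizer (Proposition 1) and, under a uniqueness condition, its error (Proposition 2). We then classify penalties by the number of steps they need (Proposition 3). The 1RSB conjecture turns out to be true for the zero norm and false for $\ell_p$, and every number of steps occurs for some penalty. Proposition 4 gives a precise sense in which the zero norm is best. No proof uses the replica trick.

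Several ingredients are borrowed:

- quadratic majorants of a penalty [19];
- the splitting of a vector into sorted blocks [20];
- greedy encoding by extreme correlations [21];
- convexity comparison of order parameters, in the spirit of Guerra [22];
- first-moment bounds organized by overlap [16, 17].

The main step is to show that no vector beats the greedy construction, whatever the spectrum of $A$.

Section 2 sets up the estimators and Section 3 states the results. Section 4 works out an example and Section 5 concludes. The proofs are in the appendices.

## 2 Bayesian Framework for Sparse Estimation

### 2.1 The sparse measurement model

We make the following assumptions throughout.

**(A1)** $k\to\infty$, $L:=\log(N/k)\to\infty$, and $M/(2kL)\to n\in(0,\infty)$. In particular $M/N\to0$.

**(A2)** $A=\sqrt{N/k}\,\Sigma^{1/2}O$, where $O$ consists of $M$ rows of a Haar orthogonal matrix and $\Sigma=\mathrm{diag}(s_1,\dots,s_M)$. The $s_j$ lie in a fixed compact subset of $(0,\infty)$, and their empirical law converges to $\nu$.

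**(A3)** $x^0$ is supported on a set $S$ of size $k$. The empirical law of $(x_i^0)_{i\in S}$ converges weakly and in second moment to $\pi$.

**(A4)** The measures $M^{-1}\sum_jw_j^2\delta_{s_j}$ converge weakly to a finite measure $\nu_w$.

We take $\Sigma,x^0,w$ deterministic. Random choices independent of $O$ are covered by conditioning. White noise of variance $\sigma^2$ has $\nu_w=\sigma^2\nu$. Row-orthogonal matrices have $\nu=\delta_1$, and so do matrices with i.i.d. $\mathcal N(0,1/k)$ entries after a rotation of $y$.

For $\chi\ge0$ put

$$R(\chi)=\int\frac{s\,d\nu(s)}{1+\chi s},\qquad \mathcal W(\chi)=\int\frac{d\nu_w(s)}{1+\chi s}.$$

The number $R(\chi)$ is the limit of the R-transform of $(k/M)A^TA$ at the point $-\chi M/N$.

### 2.2 MAP estimators and the threshold function

With a postulated Gaussian noise and a possibly improper product prior, the MAP estimator minimizes a Hamiltonian

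$$\mathcal H(x)=\frac1M\|y-Ax\|_2^2+\frac1k\sum_{i=1}^Nf(x_i). \tag{2.1}$$

We write $\hat x$ for any vector with $\mathcal H(\hat x)\le\inf\mathcal H+o(1)$.

We assume that the penalty is *admissible*. This means that $f$ is even, $f(0)=0$, the map $\tau\mapsto f(\sqrt\tau)$ is concave on $(0,\infty)$, and $f(a)\ge c_f\min(|a|,1)$ for some $c_f>0$. Every nonzero penalty that is concave and nondecreasing in $|a|$ is admissible, and it remains so when a ridge term is added.

For $\omega>0$ the scalar estimation problem is

$$\phi(a,\omega)=\min_x\{\omega(x-a)^2+f(x)\}.$$

We write $\eta(a,\omega)$ for a minimizer. It lies between $0$ and $a$, and it is unique for all but countably many $a$.

A *majorant* is a pair $\alpha,\beta\ge0$ with $f(a)\le\alpha+\beta a^2$ for all $a$; necessarily $\alpha>0$. By concavity, $f(a)$ is the infimum of $\alpha+\beta a^2$ over majorants when $a\neq0$. Define the *threshold function*

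$$\Lambda(\omega)=\inf_{a>0}\Big(\frac{f(a)+\omega a^2}{2a}\Big)^2=\inf_{(\alpha,\beta)}\alpha(\beta+\omega). \tag{2.2}$$

The scalar estimator is zero for $|a|<\sqrt{\Lambda(\omega)}/\omega$. The function $\Lambda$ is concave and nondecreasing, and $\Lambda(\omega)\ge\min(c_f^2/4,c_f\omega)$. We write $\Lambda'$ for its right derivative. Direct minimization gives the following cases.

1. **LASSO**, $f(a)=\lambda|a|$: $\Lambda(\omega)=\lambda^2/4$.
2. **Zero norm**, $f(a)=\lambda\mathbf 1\{a\ne0\}$: $\Lambda(\omega)=\lambda\omega$.
3. **MCP and capped $\ell_1$**, with initial slope $\lambda$ and maximal value $c$: $\Lambda(\omega)=\min(\lambda^2/4,c\omega)$. SCAD lies between these two penalties, so it has the same $\Lambda$.
4. **$\ell_p$ penalty**, $f(a)=\lambda|a|^p$ with $0<p<1$:
$$\Lambda(\omega)=\Big(1-\frac p2\Big)^2\lambda^{\frac2{2-p}}\Big(\frac{\omega}{1-p}\Big)^{\frac{2-2p}{2-p}}.$$

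## 3 A Statistical Physics Analysis

Define the potential

$$\Phi(\chi)=\mathcal W(\chi)+\int\phi(a,R(\chi))\,d\pi(a)+n\int_0^\chi\Lambda(R(u))\,du. \tag{3.1}$$

It is continuous. It tends to infinity with $\chi$, because $\Lambda(R(u))\ge c/(1+u)$.

**Proposition 1 (energy).** *Under (A1)–(A4), for every admissible penalty,*

$$\inf_x\mathcal H(x)\longrightarrow\mathcal E:=\min_{\chi\ge0}\Phi(\chi)\qquad\text{in probability.}$$

**Proposition 2 (error).** *Suppose in addition that $\Phi$ has a unique minimizer $\chi_*$, and that $\eta(a,R(\chi_*))$ is unique for $\pi$-almost every $a$. Then, in probability,*

$$\frac{\|\hat x_S-x^0\|_2^2}k\to D_1:=\int\big(\eta(a,R(\chi_*))-a\big)^2d\pi(a),\qquad \frac{\|\hat x_{S^c}\|_2^2}k\to D_2:=n\int_0^{\chi_*}\Lambda'(R(u))\,du.$$

*Hence $\|\hat x-x^0\|_2^2/k\to D_1+D_2$.*

*Proof of Propositions 1 and 2.* See Appendix B.

We say that the estimator *overfits* when $\chi_*>0$. In that case columns outside $S$ lower the energy by fitting the residual. A sufficient condition is $-\mathcal W'(0)>n\Lambda(R(0))$.

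We now compare $\mathcal E$ with the replica predictions. The zero-temperature equations in [1] omit the true noise level, so we use the single-letter channel of [6], written in our normalization.

A *$K$-step ansatz* with squared error $Q>0$ consists of

$$0\le q_0\le\dots\le q_K=Q,\qquad 0<\mu_1<\dots<\mu_K,\qquad b\ge0,$$

together with a Lagrange multiplier $t$ for the squared error. The case $K=0$ is RS. Let $\mu(q)=0$ on $[0,q_0)$ and $\mu(q)=\mu_j$ on $[q_{j-1},q_j)$, and set

$$\chi(q)=b+\int_q^Q\mu(q')\,dq',\qquad v(q)=-\mathcal W'(\chi(0))-\int_0^qR'(\chi(q'))\,dq'.$$

Write $\chi_j=\chi(q_j)$, $v_j=v(q_j)$ and $\omega_j=R(\chi_j)+t$. We require $\omega_0>0$. Note that

$$\omega_j-\omega_{j-1}=\mu_j(v_j-v_{j-1}). \tag{3.2}$$

Let $\kappa=M/(2k)$. Let $\xi_0,\dots,\xi_K$ be independent centered Gaussians with variances $(v_j-v_{j-1})/(2\kappa)$, where $v_{-1}=0$. Parisi's recursion is

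$$\psi(a,h,\omega)=\min_x\{f(x)+\omega(x-a)^2-2h(x-a)\},\qquad\Psi_K(a,h)=\psi(a,h,\omega_K),$$

$$\Psi_{j-1}(a,h)=-\frac1{\kappa\mu_j}\log\mathbb E\,e^{-\kappa\mu_j\Psi_j(a,h+\xi_j)},\qquad \Psi(a)=\mathbb E\,\Psi_0(a,\xi_0).$$

The replica functional is

$$\mathcal P_N=\mathcal G+\mathcal T-\omega_KQ+\int\Psi\,d\pi+\frac{N-k}k\Psi(0), \tag{3.3}$$

where the R-transform term and the trace term are

$$\mathcal G=\mathcal W(\chi_0)+\int_0^QR(\chi(q))\,dq,\qquad \mathcal T=bv_K+\sum_{j=1}^K\mu_j(q_jv_j-q_{j-1}v_{j-1}).$$

Extremizing in the usual order gives the *$K$-step prediction*

$$\mathcal E_K=\inf_{Q>0}\ \limsup_{N\to\infty}\ \sup\mathcal P_N.$$

The supremum runs over all $K$-step ansätze with squared error $Q$, so their parameters may depend on $N$.

**Proposition 3 (number of steps).** *Assume (A1)–(A4), let $f$ be admissible, and let $K\ge0$.*

*(a) $\mathcal E_K\le\mathcal E$.*

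*(b) If $\Lambda'$ takes at most $K$ nonzero values on $(0,\infty)$, then $\mathcal E_K=\mathcal E$.*

*(c) If $\Lambda'$ takes more than $K$ nonzero values on $(R(\chi_*),R(0))$ for some minimizer $\chi_*$ of $\Phi$, then $\mathcal E_K<\mathcal E$.*

*Consequently, $\mathcal E_K=\mathcal E$ holds for all $n,\nu,\pi,\nu_w$ if and only if $\Lambda'$ takes at most $K$ nonzero values.*

*Proof.* See Appendix C.

### 3.1 LASSO estimator with RS ansatz

Here $\Lambda'=0$. The RS prediction is exact, and breaking the symmetry does not change it. Moreover $D_2=0$, even when the estimator overfits.

### 3.2 Zero-norm estimator with 1RSB ansatz

Here $\Lambda'=\lambda$, so 1RSB is always exact:

$$\mathcal E_1=\mathcal E=\min_{\chi\ge0}\Big\{\mathcal W(\chi)+\int\min\big(R(\chi)a^2,\lambda\big)\,d\pi(a)+n\lambda\int_0^\chi R(u)\,du\Big\}. \tag{3.4}$$

The energy outside the support is $D_2=n\lambda\chi_*$. Whenever the estimator overfits we have $\mathcal E_0<\mathcal E_1$, as anticipated in [1]. One step is also always exact for SCAD, MCP and capped $\ell_1$.

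To compare the zero norm with the Bayes estimator, let $E(\rho)$ be the integral over $[0,1-\rho]$ of the quantile function of $a^2$ under $\pi$. This is the signal energy left after the largest fraction $\rho$ of the amplitudes is removed. Put

$$\mathcal I(\rho)=\rho+n\int\log\Big(1+\frac{sE(\rho)}{\sigma^2}\Big)d\nu(s),\qquad0\le\rho\le1.$$

**Proposition 4 (Bayes optimality).** *Assume (A1) and (A2). Let $S$ be uniform, and let the amplitudes be i.i.d. with a law $\pi$ that has finite second moment and no atom at $0$. Let $w\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$. Suppose that $\mathcal I$ has a unique minimizer $\rho_*$, and put $E_*=E(\rho_*)$. Then*

$$k^{-1}\,\mathbb E\|x^0-\mathbb E[x^0\mid y,A]\|_2^2\to E_*.$$

*The zero-norm estimator with $\lambda=1/n$, applied after multiplying $y$ and $A$ by $(\sigma^2I+E_*\Sigma)^{-1/2}$, satisfies $\|\hat x-x^0\|_2^2/k\to E_*$ in probability.*

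*Proof.* See Appendix D.

For Gaussian matrices and finitely many amplitudes, this MMSE formula is the one proved in [17, 18] on their ranges of $k$.

### 3.3 $\ell_p$ estimator and deeper symmetry breaking

For $0<p<1$ the function $\Lambda'$ is strictly decreasing. Hence $\mathcal E_K<\mathcal E$ for every finite $K$ as soon as the estimator overfits.

Every finite number of steps also occurs. Let $f(a)=\min_{1\le j\le K}(1/j+j^2a^2)$ for $a\ne0$. Then $\Lambda(\omega)=\min_j(j+\omega/j)$ has exactly $K$ slopes. So $K$ steps always suffice for this penalty, while $K-1$ steps sometimes fail.

## 4 Particular Example: Bernoulli–Gaussian Signals

Take $\pi=\mathcal N(0,1)$, $\nu=\delta_1$ and white noise of variance $\sigma^2>0$. Then $R(\chi)=1/(1+\chi)$ and $\mathcal W=\sigma^2R$.

Consider $f(a)=\lambda|a|^p$ with $0\le p\le1$, and suppose that $\chi_*$ is unique. If $\chi_*>0$, stationarity gives

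$$\sigma^2+D_1=n\Lambda(1)(1+\chi_*)^{2/(2-p)}.$$

If $\chi_*=0$, then $\sigma^2+D_1\le n\Lambda(1)$. Evaluating $D_2$ in both cases gives

$$\frac{\|\hat x-x^0\|_2^2}k\to D_1+(1-p)\big(\sigma^2+D_1-n\Lambda(1)\big)_+. \tag{4.1}$$

For the zero norm, (3.4) is the minimum over $\rho$ and $\chi$ of

$$\frac{\sigma^2+E(\rho)}{1+\chi}+\lambda\rho+n\lambda\log(1+\chi).$$

Minimizing over $1+\chi>0$ leaves $\lambda\mathcal I(\rho)$ plus a constant. Suppose that $\rho_*$ is unique. Then $\rho_*=\mathbb P(|a|>h)$ and $E_*=\mathbb E[a^2;|a|\le h]$ for a threshold $h$ satisfying $nh^2=\sigma^2+E_*$. The minimizing $\chi$ is nonnegative for $0<\lambda\le h^2$, and in that range

$$\frac{\|\hat x-x^0\|_2^2}k\to E_*+n(h^2-\lambda).$$

Thus the error on the support is Bayes optimal for every $\lambda\le h^2$, and overfitting adds a term that is linear in $\lambda$. For $\lambda<h^2$ the RS prediction is wrong and the 1RSB prediction is exact. At $\lambda=h^2$ the plain zero-norm estimator attains the MMSE.

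## 5 Conclusion

At sublinear sparsity, the performance of a MAP estimator with an admissible penalty is given by the scalar potential (3.1). The number of symmetry breaking steps that the penalty needs is the number of nonzero slopes of its threshold function. We make no claim about a fixed ratio $k/N>0$, or about penalties outside the admissible class, such as finite-alphabet constraints.

## Appendix A. Important Definitions and Matrix Estimates

For $x\in\mathbb R^N$ put $|x|^2=\|x\|_2^2/k$ and $F(x)=\sum_if(x_i)/k$. On $\mathbb R^M$ put $\langle r,r'\rangle=r^Tr'/M$ and $|r|^2=\langle r,r\rangle$. Let $W_\chi=(I+\chi\Sigma)^{-1}$. We write "w.h.p." for "with probability tending to one". The constants $c,C$ do not depend on $N$ or $\varepsilon$.

### A.1 Gaussian comparison

Realize $O=(GG^T)^{-1/2}G$, where $G$ is an $M\times N$ standard Gaussian matrix, and let $B=k^{-1/2}\Sigma^{1/2}G$. Since $M/N\to0$, we have $\|GG^T/N-I\|\to0$ in probability. Hence $A=(I+\Delta)B$ with $\|\Delta\|\to0$, and for all $z$,

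$$\big|\,|w-Az|-|w-Bz|\,\big|\le\|\Delta\|\,(|w-Bz|+|w|). \tag{A.1}$$

So in Appendix B we may take $\mathcal H(x)=|w-B(x-x^0)|^2+F(x)$.

### A.2 Restricted isometry

**Lemma 1.** *Fix $m,\bar\chi<\infty$ and $\varepsilon\in(0,1)$. The following hold w.h.p.*

*(a) $c_m|z|\le|Bz|\le C_m|z|$ for all $mk$-sparse $z$, where $c_m>0$.*

*(b) For all $\chi\le\bar\chi$ and all $z$ with at most $\lceil\varepsilon k\rceil$ nonzero entries outside $S$,*

$$\big|\langle Bz,W_\chi Bz\rangle-R(\chi)|z|^2\big|\le C\sqrt\varepsilon\,|z|^2,\qquad|\langle w,W_\chi Bz\rangle|\le C\sqrt\varepsilon\,|z|.$$

*(c) $|Bz|\le C(|z|+\|z\|_1/k)$ for all $z$.*

*Proof.* For fixed $z$ with $|z|=1$ we have $Bz\sim\mathcal N(0,\Sigma)$. The two forms in (b) have means $R(\chi)+o(1)$ and $0$. By Bernstein's inequality, each deviates by more than $u$ with probability at most $2e^{-cM\min(u,u^2)}$.

There are $e^{O(M)}$ supports in (a) and at most $e^{C\varepsilon M}$ in (b). On each support, a net of the sphere with fixed mesh has $e^{O(k)}=e^{o(M)}$ points. A union bound gives the upper bound in (a). It also gives (b) on a grid of values of $\chi$ with mesh $\varepsilon$, which suffices because $W_\chi$ is Lipschitz in $\chi$.

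For the lower bound in (a), use $\mathbb P(|Bz|\le2c_m)\le(Cc_m)^M$ on nets of mesh $c_m/C_m$, with $c_m$ small.

For (c), sort the entries of $z$ by decreasing magnitude into blocks of size $k$ and apply (a). The norm $|\cdot|$ of each block after the first is at most $1/k$ times the $\ell_1$ norm of its predecessor. ∎

### A.3 An a priori bound

W.h.p. $\mathcal H(0)\le C$. Suppose $\mathcal H(x)\le C+1$, and write $x=x'+x''$, where $x'$ holds the entries of magnitude above $1$. By admissibility, $x'$ is $O(k)$-sparse and $\|x''\|_2^2\le\|x''\|_1=O(k)$.

Lemma 1(c) bounds $|Bx''|$, and hence $|B(x'-x^0)|$. Lemma 1(a) then bounds $|x'|$. So for some constant $C_0$, w.h.p. all near-minimizers lie in

$$\mathcal X=\{x:\ |x|\le C_0,\ \|x\|_1\le C_0k,\ F(x)\le C_0\}.$$

## Appendix B. Proof of Propositions 1 and 2

Put

$$Y(r,\chi)=|\Sigma^{1/2}W_\chi r|^2=-\partial_\chi\langle r,W_\chi r\rangle.$$

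By Lemma 1(c), all residuals $r=w-B(x-x^0)$ with $x\in\mathcal X$ satisfy $|r|\le C_1$. For such $r$ we have $Y(r,\chi)\le C/\chi^2$, whereas $\Lambda(R(\chi)/2)\ge c/(1+\chi)$. So we can fix $\bar\chi$ such that

$$Y(r,\bar\chi)\le n\Lambda(R(\bar\chi)/2)\ \text{ for }|r|\le C_1,\qquad n\int_0^{\bar\chi}\Lambda(R(u))\,du>\mathcal E+1.$$

For $|t|\le R(\bar\chi)/2$ define

$$V_t(r)=\min_{0\le\chi\le\bar\chi}\Big\{\langle r,W_\chi r\rangle+n\int_0^\chi\Lambda(R(u)+t)\,du\Big\}\le|r|^2.$$

If $|r|\le C_1$, every minimizer satisfies

$$Y(r,\chi)\le n\Lambda(R(\chi)+t). \tag{B.1}$$

For $\chi<\bar\chi$ this is the first-order condition, and for $\chi=\bar\chi$ it follows from the choice of $\bar\chi$.

Fix a small $\varepsilon$ and let $d=\lceil\varepsilon k\rceil$. Since $d/k\to\varepsilon$, we write $\varepsilon$ for $d/k$ below.

### B.1 Upper bound

Let $\chi_*$ minimize $\Phi$. Start from the vector with $x_i=\eta(x_i^0,R(\chi_*))$ on $S$ and $x_i=0$ elsewhere. Its residual $r_0$ is independent of the columns of $G$ outside $S$. By Lemma 1(b), with $\varepsilon$ arbitrarily small,

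$$V_0(r_0)+F(x_S)\le\mathcal E+o_P(1).$$

Fix $\delta\in(0,1/4)$. For each $\omega>0$ there is $a>0$ with

$$\omega a^2+f(a)-2a\sqrt{\Lambda(\omega)}<\delta f(a). \tag{B.2}$$

Indeed, near-minimizers $a$ in (2.2) are bounded, so $f(a)/a$ is bounded below on them. By compactness, one finite set of amplitudes serves all $\omega\in[R(\bar\chi),R(0)]$.

Split $S^c$ into $J$ pools of nearly equal size, with $J$ fixed below. Given the current residual $r$, stop if $\chi=0$ attains $V_0(r)$. Otherwise take a minimizer $\chi$. It is interior as long as $V_0(r)\le\mathcal E+1$, so $Y(r,\chi)=n\Lambda(R(\chi))$.

Let $u$ be the Euclidean unit vector along $\Sigma^{1/2}W_\chi r$. In an unused pool the numbers $G_i^Tu$ are i.i.d. standard Gaussians. The pool has about $ke^L/J$ elements, so w.h.p. the $d$ largest of these numbers exceed $(1-o(1))\sqrt{2L}$.

Choose $a$ by (B.2) with $\omega=R(\chi)$. Let $z$ equal $a$ on these $d$ coordinates and vanish elsewhere, and add $z$ to $x$. Then

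$$\langle Bz,W_\chi r\rangle\ge(1-o(1))\,\varepsilon a\sqrt{\Lambda(R(\chi))}.$$

By Lemma 1(b) and (B.2), for $\varepsilon$ small enough,

$$V_0(r-Bz)\le V_0(r)-(1-2\delta)\,\varepsilon f(a).$$

This step adds $\varepsilon f(a)$ to the penalty. Since $V_0\ge0$, the procedure stops within a number of steps bounded in terms of $\varepsilon$ and $\delta$. We take $J$ larger than this bound.

At the end $V_0(r)=|r|^2$, so $\mathcal H(x)\le F(x_S)+V_0(r_0)/(1-2\delta)$. As $\delta$ is arbitrary,

$$\inf\mathcal H\le\mathcal E+o_P(1). \tag{B.3}$$

### B.2 A uniform bound on correlations

Let $x\in\mathcal X$. Sort its coordinates outside $S$ by decreasing magnitude into sets $T_0,T_1,\dots$ of size $d$, the last possibly smaller. Put

$$z_j=x_{T_j},\qquad|z_j|^2=\varepsilon a_j^2,\qquad r_j=w-B(x_S-x^0+z_0+\dots+z_j).$$

Then $|r_j|\le C_1$, and the numbers $a_j\geq0$ are nonincreasing. Every entry of $z_{j-1}$ on $T_{j-1}$ has magnitude at least $a_j$. Therefore

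$$\sum_{j\ge1}\varepsilon a_j^2\le C_0^2,\qquad\sum_{j\ge1}\varepsilon a_j\le C_0,\qquad\sum_{j\ge1}\varepsilon f(a_j)\le F(x_{S^c}). \tag{B.4}$$

**Lemma 2.** *W.h.p., for all $x\in\mathcal X$ and all $\chi_1,\chi_2,\dots\in[0,\bar\chi]$ there are numbers $g_j\ge0$ such that, for all $j\ge1$,*

$$\langle Bz_j,W_{\chi_j}r_{j-1}\rangle\le|z_j|\Big(g_j\sqrt{\varepsilon Y(r_{j-1},\chi_j)/n}+C\varepsilon\Big),\qquad\sum_{i=1}^jg_i^2\le(1+\varepsilon)(j+1).$$

*Proof.* Round each vector $z\in\{x_S,z_0,z_1,\dots\}$ within its coordinate set, with error at most $\varepsilon^2|z|+N^{-2}$. Using dyadic shells, this requires nets of at most $C\log N\,(C/\varepsilon^2)^k=e^{o(dL)}$ points. Round each $\chi_j$ down to a multiple of $\varepsilon$. Denote rounded objects by tildes.

By (B.4), $\sum_j|z_j|\le C/\sqrt\varepsilon$, so Lemma 1(a) gives $|\tilde r_j-r_j|\le C\varepsilon$. Thus $u_j=\Sigma^{1/2}W_{\tilde\chi_j}\tilde r_{j-1}$ is within $C\varepsilon$ of $\Sigma^{1/2}W_{\chi_j}r_{j-1}$. Let $\hat u_j=u_j/\|u_j\|_2$, or a fixed unit vector if $u_j=0$, and set

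$$g_j^2=\frac n{\varepsilon M}\|G_{T_j}^T\hat u_j\|_2^2.$$

The Cauchy–Schwarz inequality gives $\langle k^{-1/2}Gz_j,u_j\rangle\le|z_j|\,g_j\sqrt{\varepsilon/n}\,|u_j|$. Lemma 1(a) gives $\sqrt\varepsilon g_j\le C$ and $|k^{-1/2}Gz_j|\le C|z_j|$. The first claim follows.

For the second claim, fix $T_0,\dots,T_j$ and the rounded data up to index $j$. There are at most $e^{(1+o(1))(j+1)dL}$ choices, uniformly in $j$. For a fixed choice, $\hat u_i$ depends only on the columns in $S\cup T_0\cup\dots\cup T_{i-1}$. Hence $\sum_{i=1}^j\|G_{T_i}^T\hat u_i\|_2^2$ is chi-squared with at most $jd$ degrees of freedom.

Since $\varepsilon M/n=(2+o(1))dL$, Chernoff's inequality bounds the probability that the claim fails at $j$ by

$$C_\varepsilon^{\,jd}\,e^{-(1+\varepsilon/2)(j+1)dL}.$$

The sum over all choices and all $j$ tends to zero. ∎

By summation by parts, every nonincreasing nonnegative sequence $(\gamma_j)$ then satisfies

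$$\sum_{j\ge1}\gamma_jg_j^2\le(1+\varepsilon)\Big(\gamma_1+\sum_{j\ge1}\gamma_j\Big). \tag{B.5}$$

### B.3 Lower bound

Let $\chi_j$ attain $V_t(r_j)$. Using $\chi_j$ as a trial value for $V_t(r_{j-1})$ gives

$$V_t(r_j)-V_t(r_{j-1})\ge\langle Bz_j,W_{\chi_j}Bz_j\rangle-2\langle Bz_j,W_{\chi_j}r_{j-1}\rangle.$$

By (B.1) and Lemma 1(a),

$$\sqrt{Y(r_{j-1},\chi_j)}\le\sqrt{n\Lambda(R(\chi_j)+t)}+C|z_j|.$$

Lemmas 1(b) and 2 therefore yield

$$V_t(r_j)-V_t(r_{j-1})\ge\varepsilon\Big[R(\chi_j)a_j^2-2a_jg_j\sqrt{\Lambda(R(\chi_j)+t)}\Big]-C\varepsilon^{3/2}\big(a_j+a_j^2+a_j^2g_j^2\big). \tag{B.6}$$

By (B.4) and (B.5), the error terms sum to at most $C\sqrt\varepsilon$.

Discard the blocks with $a_j=0$. Let $\alpha_j+\beta_j\tau$ be the right tangent of $\tau\mapsto f(\sqrt\tau)$ at $\tau=a_j^2$. Then $(\alpha_j,\beta_j)$ is a majorant with $\alpha_j+\beta_ja_j^2=f(a_j)$. By concavity, $\alpha_j$ is nonincreasing in $j$. By (2.2) and the arithmetic-geometric mean inequality,

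$$2a_jg_j\sqrt{\Lambda(R(\chi_j)+t)}\le\alpha_jg_j^2+(\beta_j+R(\chi_j)+t)a_j^2.$$

So the bracket in (B.6) is at least $-(\alpha_jg_j^2+\beta_ja_j^2+ta_j^2)$. By (B.4) and (B.5),

$$\sum_{j\ge1}\varepsilon(\alpha_jg_j^2+\beta_ja_j^2)\le(1+\varepsilon)\big(\varepsilon\alpha_1+F(x_{S^c})\big).$$

The intercept of the tangent at $\tau$ to a nonnegative concave function is $o(\tau)$ as $\tau\to\infty$. Since $a_1^2\le C_0^2/\varepsilon$, it follows that $\varepsilon\alpha_1\to0$ as $\varepsilon\to0$, uniformly on $\mathcal X$. Summing (B.6) gives

$$|w-B(x-x^0)|^2+F(x_{S^c})+t\sum_{j\ge1}|z_j|^2\ge V_t(r_0)-o_\varepsilon(1).$$

By Lemma 1(b),

$$\langle r_0,W_\chi r_0\rangle\ge\mathcal W(\chi)+R(\chi)\big(|x_S-x^0|^2+|z_0|^2\big)-C\sqrt\varepsilon.$$

Take $|t'|\le R(\bar\chi)/2$ and add $F(x_S)+t'|x_S-x^0|^2+t|z_0|^2$ to both sides of the summed inequality. Drop the nonnegative term $(R(\chi)+t)|z_0|^2$, minimize over $x_S$ coordinatewise, and let $\varepsilon\to0$. Uniformly on $\mathcal X$, we obtain

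$$\mathcal H(x)+t'|x_S-x^0|^2+t|x_{S^c}|^2\ge\min_{[0,\bar\chi]}\Phi_{t',t}-o_P(1), \tag{B.7}$$

where

$$\Phi_{t',t}(\chi)=\mathcal W(\chi)+\int\phi(a,R(\chi)+t')\,d\pi+n\int_0^\chi\Lambda(R(u)+t)\,du.$$

Here the empirical averages of $\phi$ converge uniformly in $\chi$ by (A3), because $\phi(a,\omega)$ is continuous, at most $\omega a^2$, and $a^2$-Lipschitz in $\omega$. Taking $t=t'=0$ and using (B.3) proves Proposition 1. ∎

### B.4 The error

Under the assumptions of Proposition 2, any minimizer $\tilde\chi$ of $\Phi_{t',t}$ tends to $\chi_*$ as $t,t'\to0$. The concave function $\omega\mapsto\int\phi(a,\omega)\,d\pi$ is differentiable at $R(\chi_*)$ with derivative $D_1$, since $\eta$ is almost surely unique there. Together with dominated convergence for the last term, this gives

$$\min\Phi_{t',t}-\mathcal E\ge\Phi_{t',t}(\tilde\chi)-\Phi(\tilde\chi)=t'D_1+tD_2+o(|t|+|t'|).$$

Apply (B.7) to $\hat x$ and subtract (B.3):

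$$t'|\hat x_S-x^0|^2+t|\hat x_{S^c}|^2\ge t'D_1+tD_2+o(|t|+|t'|)-o_P(1).$$

Taking each of $t,t'$ small and of either sign, with the other equal to zero, proves Proposition 2. ∎

## Appendix C. Proof of Proposition 3

### C.1 The single-letter terms

Put $h_j=\xi_0+\dots+\xi_j$ and

$$\bar{\mathcal P}=\mathcal G+\mathcal T-\omega_KQ+\int\phi(a,\omega_0)\,d\pi.$$

Since $\mu\,dv=dR(\chi(q))$, integration by parts gives

$$\bar{\mathcal P}=\mathcal W(\chi_0)+\int\phi(a,\omega_0)\,d\pi+bv_K+\int_0^Q\mu v\,dq-tQ. \tag{C.1}$$

We also use

$$-\psi(0,h,\omega)=\sup_{(\alpha,\beta)}\Big(\frac{h^2}{\beta+\omega}-\alpha\Big)_+, \tag{C.2}$$

which vanishes exactly when $h^2\le\Lambda(\omega)$.

**Lemma 3.** *(a) For every ansatz and every $j$,*

$$\mathcal P_N\le\bar{\mathcal P}+\frac{N-k}k\,\mathbb E\,\psi(0,h_j,\omega_j)\le\bar{\mathcal P}.$$

*(b) If an ansatz is fixed and $0<v_j<n\Lambda(\omega_j)$ for all $j$, then $\mathcal P_N\to\bar{\mathcal P}$.*

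*Proof.* (a) Fix $x$ in the definition of $\psi$ and evaluate the Gaussian integrals using (3.2). This gives $\Psi_j(a,h)\le\psi(a,h,\omega_j)$. By Jensen's inequality, $\Psi(a)\le\mathbb E\psi(a,h_j,\omega_j)$. For $j=0$ the right side is at most $\phi(a,\omega_0)$, by concavity in $h$.

(b) Remove the levels with $q_j=q_{j-1}$. Choose $\delta>0$ and $n'<n$ such that $\omega_j'=\omega_K-(1+\delta)(\omega_K-\omega_j)$ satisfies $\omega_j'>\delta$ and $v_j<n'\Lambda(\omega'_j)$. Completing the square gives

$$\psi(a,h+\xi,\omega_j')\ge\psi(a,h,\omega'_{j-1})-\frac{\xi^2}{\omega_j'-\omega_{j-1}'}.$$

By (3.2), $\mathbb E\exp\big(\kappa\mu_j\xi_j^2/(\omega_j'-\omega_{j-1}')\big)=\sqrt{1+1/\delta}$. By backward induction,

$$\Psi_j(a,h)\ge\psi(a,h,\omega_j')-C/\kappa. \tag{C.3}$$

In particular $\Psi(a)\ge\phi(a,\omega_0'-\delta)-C/\kappa$. As $\delta$ can be arbitrarily small, $\int\Psi\,d\pi\to\int\phi(a,\omega_0)\,d\pi$.

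It remains to show that $\Psi(0)=o(e^{-L})$. Let $X_j=-\Psi_j(0,h_j)\ge0$ and $\Omega_j=\{h_j^2\le\Lambda(\omega_j')\}$. We have $\mathbb P(\Omega_j^c)\le2e^{-\kappa/n'}$ and $\kappa\sim nL$. So (C.3) gives $\mathbb E[X_j;\Omega_j^c]=o(e^{-L})$. Since $X_K=0$ on $\Omega_K$, we get $\mathbb EX_K=o(e^{-L})$.

On $\Omega_j$ we have $\kappa X_j\le C$. The inequality $\log z\le z-1$ therefore gives

$$\mathbb E[X_{j-1};\Omega_{j-1}]\le C\,\mathbb EX_j+C\,\mathbb E\big[e^{-\kappa\mu_j\psi(0,h_j,\omega_j')};\ \Omega_{j-1}\cap\Omega_j^c\big].$$

The last expectation is at most $C\kappa\iint e^{\kappa\Gamma}\,dh\,d\xi$, taken over the values $(h,\xi)$ of $(h_{j-1},\xi_j)$ in that event. Here $\Gamma$ is the supremum of

$$\mu_j\Big(\frac{(h+\xi)^2}{\beta+\omega'_j}-\alpha\Big)-\frac{\xi^2}{v_j-v_{j-1}}-\frac{h^2}{v_{j-1}} \tag{C.4}$$

over the majorants for which the parenthesis is positive. We claim that (C.4) is at most $-1/n'$.

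If $\mu_j\le1/(n'\alpha)$, replace $\mu_j$ by this upper bound and use

$$\frac{\xi^2}{v_j-v_{j-1}}+\frac{h^2}{v_{j-1}}\ge\frac{(h+\xi)^2}{v_j}\ge\frac{(h+\xi)^2}{n'\alpha(\beta+\omega_j')}.$$

If $\mu_j>1/(n'\alpha)$, the Cauchy–Schwarz inequality and (3.2) bound (C.4) by

$$\mu_j\Big(\frac{h^2}{\beta+\omega'_{j-1}}-\alpha\Big)-\frac{h^2}{v_{j-1}}.$$

This parenthesis is nonpositive on $\Omega_{j-1}$. So we may again replace $\mu_j$ by $1/(n'\alpha)$, and the claim follows from $v_{j-1}\le n'\alpha(\beta+\omega'_{j-1})$.

On the region of integration $h$ is bounded. Also $\Gamma\le C-c\xi^2$, because $\omega_j'>\omega_j-\omega_{j-1}$. The last expectation is therefore $O(\kappa e^{-\kappa/n'})=o(e^{-L})$. Backward induction gives $-\Psi(0)=\mathbb EX_0=o(e^{-L})$. ∎

### C.2 Proof of part (b)

Given $\chi,t,q_0\ge0$, we build an ansatz from the slopes of $\Lambda$. Split $[0,\chi]$ into the intervals on which $u\mapsto\Lambda'(R(u)+t)$ is constant. Let $b$ be the length of the interval where this slope is zero. List the other intervals in order of decreasing $u$. If the $j$-th has slope $\alpha_j$ and length $l_j$, set

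$$\mu_j=\frac1{n\alpha_j},\qquad q_j-q_{j-1}=n\alpha_jl_j. \tag{C.5}$$

This ansatz has at most $K$ steps, and $\chi_0=\chi$. Its squared error is $Q=q_0+I(\chi,t)$, where

$$I(\chi,t)=n\int_0^\chi\Lambda'(R(u)+t)\,du.$$

By (3.2), the difference $v_j-n\Lambda(\omega_j)$ does not depend on $j$. It equals

$$\zeta=-\mathcal W'(\chi)-q_0R'(\chi)-n\Lambda(R(\chi)+t).$$

By (C.1), the concavity of $\Lambda$ and the monotonicity of $\phi$ in $\omega$,

$$\bar{\mathcal P}=\Phi_{t,t}(\chi)-tQ+\chi\zeta\ge\Phi(\chi)-tq_0+\chi\zeta.$$

Fix $Q>0$ and put $q_0=Q-I(\chi,t)$. We look for a point with $q_0\ge0$, $\zeta\le0$ and $\chi\zeta=tq_0=0$. If $\zeta\le0$ at $\chi=t=0$, we take that point.

Otherwise we move continuously. First increase $\chi$ with $t=0$, until $q_0=0$ if that ever happens. Then increase $t$, with $\chi$ the solution of $I(\chi,t)=Q$. This solution is unique and continuous in $t$ as long as $\Lambda'(t)>0$.

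Along this curve $tq_0=0$, and either $\chi\to\infty$ or $\Lambda(t)\to\infty$. In both cases $\zeta$ becomes negative, since its first two terms are $O((1+\chi)^{-2})$. So $\zeta=0$ at some point of the curve.

We have found an ansatz with $\bar{\mathcal P}\ge\mathcal E$ and $0<v_j\le n\Lambda(\omega_j)$. Increase $b$ slightly, which strictly decreases every $v_j$. Increase $t$ slightly as well, so that no $\omega_j$ decreases. Lemma 3(b) now applies, and continuity of $\bar{\mathcal P}$ gives $\liminf_N\sup\mathcal P_N\ge\mathcal E$ for every $Q$. Together with part (a), proved below, this gives (b).

### C.3 Convexity of the R-transform term

Two ansätze with the same $Q$ can be written on a common grid $0=\mu_0<\mu_1<\dots<\mu_\ell$, by allowing $q_i=q_{i-1}$. On this grid $\chi_i$ is an affine function of $(q_0,\dots,q_{\ell-1},b)$, and

$$\mathcal G=\mathcal W(\chi_0)+q_0R(\chi_0)+\sum_{i=1}^\ell\frac1{\mu_i}\int_{\chi_i}^{\chi_{i-1}}R(u)\,du.$$

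Differentiating and using (3.2),

$$\frac{\partial\mathcal G}{\partial q_i}=(\mu_{i+1}-\mu_i)v_i,\qquad\frac{\partial\mathcal G}{\partial b}=-v_\ell. \tag{C.6}$$

For a direction $(\dot q,\dot b)$ with $\dot q_\ell=0$, put

$$\theta_i=\dot b-\sum_{j=i}^{\ell-1}(\mu_{j+1}-\mu_j)\dot q_j.$$

Then $\dot\chi_i=\theta_i-\mu_i\dot q_i$ and $\dot\chi_{i-1}=\theta_i-\mu_i\dot q_{i-1}$. Summing (C.6) by parts,

$$\dot{\mathcal G}=\theta_0\big(\mathcal W'+q_0R'\big)(\chi_0)-\sum_{i=1}^\ell\frac{\theta_i}{\mu_i}\big(R(\chi_i)-R(\chi_{i-1})\big).$$

Differentiating once more,

$$\ddot{\mathcal G}=\theta_0^2\big(\mathcal W''+q_0R''\big)(\chi_0)+\sum_{i=1}^\ell\frac{\theta_i^2}{\mu_i}\big(R'(\chi_{i-1})-R'(\chi_i)\big)+\sum_{i=0}^{\ell-1}|R'(\chi_i)|(\mu_{i+1}-\mu_i)\dot q_i^2.$$

The functions $R$ and $\mathcal W$ are convex and $\chi_{i-1}\ge\chi_i$, so every term is nonnegative.

Identify $q$ with the step function equal to $q_i$ on $[\mu_i,\mu_{i+1})$, where $\mu_{\ell+1}=\infty$. For frozen $v$, the trace term $\mathcal T(q,b;v)$ is affine in $(q,b)$, and its gradient is the negative of (C.6). So Taylor's formula gives, for any second ansatz $(q^*,b^*)$ and any $\hat\chi\ge\max(\chi_0,\chi_0^*)$,

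$$\mathcal G+\mathcal T(q,b;v)\le\mathcal G^*+\mathcal T(q^*,b^*;v)-\tfrac12|R'(\hat\chi)|\,\|q^*-q\|^2_{L^2(0,\infty)}. \tag{C.7}$$

### C.4 Proof of parts (a) and (c)

Fix a minimizer $\chi_*$ and a measurable choice of $\eta(\cdot,R(\chi_*))$. Define $D_1$ as in Proposition 2, and let $f_*=\int f(\eta)\,d\pi$. Then

$$\int\phi(a,\omega)\,d\pi\le\omega D_1+f_*\quad\text{for all }\omega>0,$$

with equality at $\omega=R(\chi_*)$.

For $\delta>0$, choose a minimum $\Lambda_\delta$ of finitely many functions $\alpha(\beta+\omega)$, given by majorants, with $\Lambda_\delta\le\Lambda+\delta$ on $[R(\chi_*),R(0)]$. Apply the construction (C.5) to $\Lambda_\delta$, with $\chi=\chi_*$, $t=0$ and $q_0^*=D_1+\delta$. This gives a comparison ansatz $q^*$ with $b^*=0$, and it fixes $Q$.

Consider any $K$-step ansatz with this $Q$. Since $\mathcal E\ge0$, we may assume $\mathcal P_N\ge-1$.

*Step 1: bounds on the parameters.* Fubini's theorem gives

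$$bv_K+\int_0^Q\mu v\,dq=-\chi_0\mathcal W'(\chi_0)-\int_0^Q\chi(q)R'(\chi(q))\,dq\le\mathcal G.$$

So (C.1) yields

$$\bar{\mathcal P}\le f_*+2\mathcal G-\delta\omega_0. \tag{C.8}$$

For fixed $\delta$, it follows that $\bar{\mathcal P}$ and all $\omega_j$ are bounded above independently of $N$. So are the $v_j$, by their definition.

*Step 2: for large $N$, $v_j\le n\Lambda(\omega_j)+\delta$ for all $j$.* Finitely many majorants approximate $\Lambda$ within $\delta/(2n)$ on the bounded range of the $\omega_j$. Suppose the inequality fails at $j$. Then (C.2) gives $\psi(0,h,\omega_j)\le-c$ whenever $h^2\ge(v_j-\delta/4)/n$. The field $h_j$ satisfies this with probability at least $e^{-(1-c)L}$, where $c>0$ does not depend on the ansatz. Lemma 3(a) then contradicts $\mathcal P_N\ge-1$.

*Step 3: comparison.* On the common grid, (3.2) and summation by parts give

$$\mathcal T(q^*,0;v)=\sum_{i\ge1}(\mu_iv_i-\omega_i)(q_i^*-q_{i-1}^*)+\omega_KQ-\omega_0q_0^*.$$

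If $q_i^*>q^*_{i-1}$, then $\mu_i=1/(n\alpha)$ for a piece $\alpha(\beta+\omega)$ of $\Lambda_\delta$. Step 2 then gives $\mu_iv_i-\omega_i\le\beta+\delta\mu_i$. Insert this into (C.7), and note that $(R(u)+\beta)\,|dq^*|=n\Lambda_\delta(R(u))\,|du|$ on each piece. We obtain

$$\begin{aligned}\mathcal P_N\le\bar{\mathcal P}&\le\mathcal W(\chi_*)+q_0^*R(\chi_*)+f_*+n\int_0^{\chi_*}\Lambda_\delta(R(u))\,du+\delta\chi_*-\tfrac12|R'(\hat\chi)|\,\|q^*-q\|^2\\&\le\mathcal E+C\delta-\tfrac12|R'(\hat\chi)|\,\|q^*-q\|^2,\end{aligned} \tag{C.9}$$

with $C$ independent of $\delta$. Letting $\delta\to0$ proves (a).

*Step 4: strictness.* Assume the hypothesis of (c). Then $\chi_*>0$, so $f_*<\mathcal E$.

By concavity, $\Lambda_\delta'\to\Lambda'$ almost everywhere on $[R(\chi_*),R(0)]$ as $\delta\to0$. By Scheffé's lemma the convergence also holds in $L^1$. Hence $Q$ stays bounded, and $q^*$ converges almost everywhere to

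$$q^\circ(m)=D_1+n\int_0^{\chi_*}\Lambda'(R(u))\,\mathbf 1\{nm\Lambda'(R(u))\ge1\}\,du.$$

This function has more than $K$ points of increase in some interval $(0,\bar m)$. Nondecreasing step functions with at most $K$ jumps and a common bound form a closed subset of $L^2(0,\bar m)$. Therefore $\|q^*-q\|\ge c>0$ for all small $\delta$ and all $K$-step ansätze.

The function $\chi(q)$ is concave, so $\chi(q)\ge\chi_0(1-q/Q)$. Thus $\mathcal G\to0$ uniformly as $\chi_0\to\infty$. Fix $\hat\chi\ge\chi_*$, independent of $\delta$, such that (C.8) gives $\bar{\mathcal P}\le(f_*+\mathcal E)/2$ whenever $\chi_0>\hat\chi$. For $\chi_0\le\hat\chi$, (C.9) gives $\bar{\mathcal P}\le\mathcal E+C\delta-c$. Taking $\delta$ small proves (c).

For the last assertion of the proposition, suppose that $\Lambda'$ takes more than $K$ nonzero values. It then does so on some interval $(\omega_-,\omega_+)$ with $0<\omega_-<\omega_+<\infty$. Take $\Sigma=\omega_+I$ and white noise. As $\sigma\to\infty$, all minimizers of $\Phi$ tend to infinity. So eventually $R(\chi_*)<\omega_-$, and (c) applies. ∎

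## Appendix D. Proof of Proposition 4

For $e_1,e_2\ge0$ define

$$\Theta(\rho,e_1,e_2)=\rho+n\int\Big[\log\Big(1+\frac{se_2}{\sigma^2}\Big)+\frac{\sigma^2+se_1}{\sigma^2+se_2}-1\Big]d\nu(s).$$

By the inequality $z-1\ge\log z$, the minimum of $\Theta$ over $\{e_1\ge E(\rho)\}$ is $\mathcal I(\rho_*)$. It is attained only at $(\rho_*,E_*,E_*)$.

### D.1 The zero-norm estimator

After whitening,

$$R(\chi)=\int\frac{s\,d\nu}{\sigma^2+(E_*+\chi)s},\qquad\mathcal W(\chi)=\int\frac{\sigma^2\,d\nu}{\sigma^2+(E_*+\chi)s}.$$

Also $\int\min(\omega a^2,\lambda)\,d\pi=\min_\rho\{\omega E(\rho)+\lambda\rho\}$. With $\lambda=1/n$, (3.4) therefore gives

$$n\Phi(\chi)=\min_\rho\Theta(\rho,E(\rho),E_*+\chi)+\text{const}.$$

The unique minimizer is $(\chi,\rho)=(0,\rho_*)$. Uniqueness in $\rho$ excludes an atom of $\pi$ at the threshold. So Proposition 2 applies, with $D_1=E_*$ and $D_2=0$.

### D.2 The MMSE

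Let $\mathsf P$ be the prior, and let

$$Z=\int e^{-\|y-Ax\|_2^2/(2\sigma^2)}\,\mathsf P(dx).$$

Fix $\delta>0$. There is a set $\Xi$ of $e^{\rho_*kL+o(M)}$ vectors that w.h.p. contains a vector $\tilde x$, supported in $S$, with $|\tilde x-x^0|^2\le E_*+\delta$. To construct it, quantize the $\lfloor\rho_*k\rfloor$ largest entries of $x^0$.

Let $\bar p$ be the uniform mixture over $\Xi$ of the densities of $\mathcal N(A\tilde x,\sigma^2I+E_*\Sigma)$. The true density satisfies

$$\mathbb P\big(p(y\mid A)\le e^{-\sqrt M}\bar p(y)\big)\le e^{-\sqrt M}.$$

Keep only the term of $\tilde x$ in the mixture, and evaluate it with (A.1) and Lemma 1(b). As $\delta$ is arbitrary,

$$\log Z\ge-M/2-kL\,\mathcal I(\rho_*)-o_P(M). \tag{D.1}$$

Let $x$ be drawn from the posterior. Then $(x,y,A)$ has the same law as $(x^0,y,A)$. So w.h.p. $|y-Ax|\le2\sigma$ and $|x|\le C$. For such $x$, replacing $A$ by $B$ changes the integrand of $Z$ by a factor $e^{o(M)}$.

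Put

$$\rho=\frac{\#(S\cap\operatorname{supp}x)}k,\qquad e_1=|x_S-x^0|^2,\qquad e_2=|x_{S^c}|^2.$$

Then $e_1\ge E(\rho)-o_P(1)$, uniformly in $x$. The prior mass of the vectors with a given $\rho$ is at most $2^ke^{-\rho kL}$.

Averaging the integrand over the columns of $G$ outside $S$ gives

$$\det(I+e_2\Sigma/\sigma^2)^{-1/2}\exp\Big(-\tfrac12r^T(\sigma^2I+e_2\Sigma)^{-1}r\Big),\qquad r=w-B(x_S-x^0).$$

By Lemma 1(b), the product of this average and the bound on the prior mass is

$$\exp\big(-M/2-kL\,\Theta(\rho,e_1,e_2)+o_P(M)\big),$$

uniformly in $x$.

On the set $|e_1+e_2-2E_*|\ge\delta$, compactness gives $\Theta\ge\mathcal I(\rho_*)+c$. By Markov's inequality and (D.1), this set has vanishing posterior mass. Hence $|x-x^0|^2=e_1+e_2\to2E_*$ in probability.

Both $|x|^2$ and $|x^0|^2$ are averages of i.i.d. integrable variables, so the convergence also holds in mean. The normalized MMSE equals $\frac12\mathbb E|x-x^0|^2$, and therefore tends to $E_*$. ∎
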